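# DR-Submodular Extensions of Matroids and the Limits of the Continuous Approach to Submodular Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Wan et al. (2023) solve the submodular bandit on a partition matroid through an *extension mapping*. This is a map from a convex set to distributions over feasible sets, under which every monotone submodular function becomes monotone DR-submodular. We ask whether general matroids have such mappings in polynomial dimension if a constant factor of the optimum may be lost. They do not. For every $\alpha>0$, there are $n$-element matroids on which retaining an $\alpha$ fraction requires dimension $\exp(n^{\Omega(\alpha^6)})$, on every down-closed convex domain. For the two standard domains, we determine the best fraction in rank $r$ up to constants. On products of simplexes of dimension $n^m$ it is $\Theta(m/r)$. For rounding schemes on the matroid polytope it is $\Theta(1/\sqrt r)$, and it is attained by a new multi-linear extension supported on independent sets.

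## 1 Introduction

Continuous relaxation is a standard tool of submodular maximization, but bandit feedback makes it hard to use. The learner must play a feasible set and sees only the value of that set, while the multi-linear extension averages over infeasible sets too. Zhang et al. (2019) showed that no feasible rounding scheme estimates this extension without bias.

Wan et al. (2023) avoided the obstacle by changing the extension. For a partition matroid, they map each point of a product of simplexes to a random feasible set. The expected reward is a monotone DR-submodular function of the point, and its maximum equals the discrete optimum. The discrete problem thus becomes a continuous one in which every play is an unbiased value query.

In this paper, we ask how far this idea extends:

> Does every matroid have a DR-submodular extension of polynomial dimension that is supported on independent sets and preserves the optimum up to a constant factor?

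The known impossibility results concern one particular extension and do not settle this. The designer may now choose the domain, add coordinates, use nonlinear marginals, and spend unlimited computation.

We show that the answer is nevertheless negative. This is a property of extensions, since the bandit problem itself is tractable. Wan and Zhang (2026) obtain $(1-1/e)$-regret $\widetilde O(n^{1/3}r^{2/3}T^{2/3})$ on every matroid by learning base exchanges. Our results show that no learner playing through a fixed extension mapping of polynomial dimension can match them.

**More related works.** Quinn and Aggarwal (2026) handle general matroids with noisy feedback through *feasible linearizations*, which do not require a DR-submodular objective. They also show that feasible values need not determine the derivatives of the multi-linear extension.

Reductions to partition matroids have been studied for the secretary problem. Graphic matroids admit them (Korula and Pál, 2009), and complete binary matroids do not (Abdolazimi et al., 2021). Those reductions pass to a random partition matroid whose independent sets are feasible. An extension mapping is far less restricted. Dughmi et al. (2023) prove an $O(1/r)$ bound for contention resolution using pairwise independent vectors of low rank, a device we also use in Section 3. Fu et al. (2021) rule out oblivious contention resolution on graphic matroids by hiding one star among many, which is close in spirit to Section 5.

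Lower bounds on linear extended formulations of matroids (Rothvoß, 2013) count facets. They do not apply here, because our domain may be the matroid polytope itself.

### 1.1 Extension Model

Let $M=(E,\mathcal I)$ be a matroid of rank $r$ on $n$ elements. Let $\mathcal G$ be the set of monotone submodular functions $g:2^E\to\mathbb R_+$ with $g(\emptyset)=0$.

A *domain* is a compact, convex, down-closed set $\mathcal K\subseteq\mathbb R_+^d$ with nonempty interior. A continuously differentiable $h:\mathcal K\to\mathbb R$ is *monotone DR-submodular* if $\nabla h(x)\ge\nabla h(y)\ge0$ for all $x\le y$ in $\mathcal K$. Nothing is required outside $\mathcal K$.

**Definition 1.1 (Extension).** An *extension* of $M$ of dimension $d$ is a map $\mathrm{EXT}$ from a domain $\mathcal K\subseteq\mathbb R^d_+$ to distributions over $\mathcal I$ such that, for every $g\in\mathcal G$,
$$f_g(x)=\mathbb E_{S\sim \mathrm{EXT}(x)}[g(S)]$$
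is monotone DR-submodular and $f_g(0)=0$. Its *ratio* is the largest $\alpha$ such that $\max_{\mathcal K}f_g\ge\alpha\max_{\mathcal I}g$ for all $g\in\mathcal G$. It is *multi-linear* if every $f_g$ is.

**Definition 1.2 (Rounding extension).** A *rounding extension* is an extension whose domain is the matroid polytope and whose output at $x$ is almost surely contained in the support of $x$.

The mappings in Lemma 5.1 of Wan et al. (2023) are multi-linear extensions of ratio $1$ on products of standard simplexes $\{x\ge0:\sum_c x_c\le1\}$.

The ratio limits every learner that chooses $y_t\in\mathcal K$ and plays a sample of $\mathrm{EXT}(y_t)$. For any $\alpha'$ above the ratio, some constant reward sequence forces linear $\alpha'$-regret.

### 1.2 Our Results

*Table 1. Best ratio that can be guaranteed on all matroids of rank $r$.*

| Extensions | Dimension | Ratio | Statement |
|---|---|---|---|
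| On a product of simplexes | $n^m$, $1\le m\le r$ | $\Theta(m/r)$ | Theorem 3.1 |
| Rounding extensions | $n$ | $\Theta(1/\sqrt r)$ | Theorems 4.2 and 4.4 |
| On any domain | $\mathrm{poly}(n)$ | $o(1)$ | Theorem 5.3 |

Our contributions are the following.

- We rule out a constant ratio on every domain, up to dimension exponential in a power of $n$. This is our main result.
- We show that, on products of simplexes, enumerating small independent sets is optimal in the worst case.
- We construct, for every matroid, a multi-linear extension of dimension $n$ and ratio $\Omega(1/\sqrt r)$. It is optimal among rounding extensions. A product of simplexes may need dimension $n^{\Omega(\sqrt r)}$ to match it.

The impossibility proofs use little of Definition 1.1. They need the ratio only for additive $g$. They need DR-submodularity only for $g(S)=\min\{1,|S\cap A|\}$ with $|A|\le2$.

## 2 Preliminary

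### 2.1 Matroids and Standard Tools

We write $\mathrm{rk}$ for the rank function. The matroid polytope is
$$P(M)=\mathrm{conv}\{\mathbf 1_I:I\in\mathcal I\}=\{x\ge0:x(A)\le \mathrm{rk}(A)\ \ \forall A\subseteq E\}.$$
Each of its points lies below a point with $x(E)=r$. An integer-valued monotone submodular function $\rho$ with $0\le\rho(X)\le|X|$ is the rank function of a matroid.

The *nullity* of a graph is the least number of edges whose deletion leaves a forest. It is a monotone supermodular function of the edge set, and adding an edge raises it by at most one.

The multi-linear extension of a monotone submodular function has nonnegative first and nonpositive second partial derivatives (Calinescu et al., 2011).

If $j$ numbers are sampled without replacement from a population in $[-1,1]$, their average exceeds the population mean by $\eta$ with probability at most $\exp(-\eta^2j/2)$ (Hoeffding, 1963).

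For vectors, $x^+$, $|x|$, $x\wedge y$ and the product $x\circ y$ are taken coordinatewise.

### 2.2 Marginals of an Extension

For $S\sim\mathrm{EXT}(x)$, put
$$p_a(x)=\Pr(a\in S),\qquad q_{ab}(x)=\Pr(a,b\in S),\qquad h_{ab}=p_a+p_b-q_{ab}.$$
Both $p_a$ and $h_{ab}$ have the form $f_g$ with $g\in\mathcal G$, so they are monotone DR-submodular. Feasibility gives
$$\sum_{a\in A}p_a(x)\le \mathrm{rk}(A)\qquad(A\subseteq E,\ x\in\mathcal K).\tag{1}$$

## 3 Extensions on Products of Simplexes

On a product of simplexes, points that encode different bases can be combined with little loss if they mostly use different simplexes. We show that in low dimension, the coordinates responsible for a typical element occupy a small part of each simplex. Many elements can then be requested at once, even when they are collinear.

**Theorem 3.1.** *Let $1\le m\le r$ be integers.*

1. *Every matroid of rank $r$ has a multi-linear extension of ratio at least $m/r$ on a simplex of dimension at most $n^m$.*
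2. *Let $r\ge9$, let $\kappa\ge r$ be prime, and let $M$ be the projective geometry of rank $r$ over $\mathbb F_\kappa$. Every extension of $M$ on a product of simplexes of total dimension at most $n^m$ has ratio at most $57m/r$.*

The proof is in Appendix B.

## 4 Extensions on the Matroid Polytope

In this section $M$ has no loops. The proofs are in Appendix C.

### 4.1 A Multi-linear Extension for Every Matroid

We prescribe the probability that the output contains each set, and recover the distribution by inclusion–exclusion. This follows the measure of Shearer (1985) on the stable sets of a graph.

Let $\ell=\lceil\sqrt r\,\rceil$ and $(\ell)_j=\ell(\ell-1)\cdots(\ell-j+1)$. Define
$$\pi_x(A)=\mathbb I[A\in\mathcal I]\,(\ell)_{|A|}\prod_{a\in A}\frac{x_a}{3r},\qquad
\mu_x(S)=\sum_{A\supseteq S}(-1)^{|A\setminus S|}\pi_x(A).\tag{2}$$
Then $\mu_x$ is multi-linear in $x$ and vanishes on dependent sets. The difficulty is its sign. The alternating sum can be exponentially small in $\ell$ while its terms are exponentially large. We control it by a birthday bound that holds in every contraction by at most $\ell$ elements.

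**Lemma 4.1.** *For every $x\in P(M)$, $\mu_x$ is a probability distribution. For $\theta\in[0,1]^E$, a sample of $\mu_{\theta\circ x}$ is obtained from a sample of $\mu_x$ by keeping each element $a$ independently with probability $\theta_a$.*

**Theorem 4.2.** *The map $x\mapsto\mu_x$ is a multi-linear rounding extension with $p_a(x)\ge x_a/(3\sqrt r)$. Its ratio is at least $1/(3\sqrt r)$.*

### 4.2 An Obstruction from Complete Graphs

Consider two edges $uw$ and $vw$ of a complete graph. At a point that encodes the star of $w$, they must often appear together, since a large part of the star is output. At the midpoint of the stars of $u$ and $v$, they appear together for at most one $w$, since the output is a forest. The next lemma says that an extension cannot do both, unless a single edge can tell its two stars apart.

**Lemma 4.3.** *Let $s\ge4$. Identify the edges of $K_s$ with distinct elements of $M$, and suppose every independent set meets them in a graph of nullity at most $t$. Fix an extension and a point $x^v\in\mathcal K$ for each vertex $v$. For a uniform ordered pair of distinct vertices $(u,w)$, put*
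$$\beta=\mathbb E\,p_{uw}(x^w/2),\qquad \varepsilon=\mathbb E\,p_{uw}\big((x^u-x^w)^+/2\big).$$
*Then $\beta^2\le2\varepsilon+6(t+1)/(s-2)$.*

For a rounding extension we can make $\varepsilon=0$, so Theorem 4.2 is tight.

**Theorem 4.4.** *For $r\ge3$, every rounding extension of the graphic matroid of $K_{r+1}$ has ratio at most $5/\sqrt{r-1}$.*

## 5 Extensions on Arbitrary Domains

Extra coordinates defeat the example of Theorem 4.4. Following Korula and Pál (2009), order the vertices and let each vertex choose at most one edge to an earlier vertex. This partition matroid contains only forests, and so does the one for the reverse order. Every forest is the union of one independent set from each. Mixing the two mappings of Wan et al. therefore gives ratio $1/2$ in dimension $2n$.

In that extension, the extra coordinates tell an edge which of its endpoints is the center of the star. We now build a matroid in which even very many coordinates cannot carry this information. The proofs are in Appendix D.

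### 5.1 The Hard Matroid

Fix integers $k\ge2$ and $R\ge(k+2)^{10}$, and set
$$s=k+2,\qquad r=\binom Rk,\qquad N=(2r)^{4s}.$$
We call the members of $[N]$ *vertices*. The ground set $E$ consists of all $k$-subsets of $[N]$, so $n=\binom Nk$. For $V\subseteq[N]$, let $B(V)$ be the set of $k$-subsets of $V$.

If $|Z|=s$, we regard $B(Z)$ as the complete graph on $Z$, identifying the edge $uv$ with the element $Z\setminus\{u,v\}$. The star of $v$ is then $B(Z-v)$.

**Lemma 5.1.** *There are a family of $s$-subsets of $[N]$, called blocks, and a matroid of rank $r$ on $E$ with the following properties.*

1. *Two blocks share at most $k$ vertices. At least a $1/(8s)$ fraction of all $(k+1)$-sets lie in a block.*
2. *For every block $Z$, every independent set meets $B(Z)$ in a graph of nullity at most $601$.*
3. *$B(V)$ is a basis for all but a $1/r$ fraction of the $R$-sets $V$.*

The rank function is a truncated minimum over a sparse random structure. This method comes from the matroids of Balcan and Harvey (2018) and the predimension of Hrushovski (1993).

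### 5.2 Hiding the Center of a Star

Inside a basis $B(V)$, an element $e$ lies in $R-k$ possible stars $B(F)$, one for each $(k+1)$-set $F$ with $e\subset F\subset V$. A coordinate of the point that encodes $V$ says little about a random one of them. We use the following form of the sampling property of inclusion graphs (compare Impagliazzo et al., 2010).

**Lemma 5.2.** *Fix $e\in E$. Let $V$ be a uniform $R$-set containing $e$, and let $F$ be $e$ together with a uniform vertex of $V\setminus e$. For every function $\psi$ with values in $[0,1]$,*
$$\mathbb E\,\big|\mathbb E[\psi(V)\mid F]-\mathbb E\psi(V)\big|\le s^{-2}\big(\mathbb E\psi(V)+\exp(-\sqrt R)\big).$$

We represent a star by averaging the points of all $R$-sets that contain it. By Lemma 5.2, an edge sees almost the same point from both of its stars, so Lemma 4.3 applies.

**Theorem 5.3.** *On every domain, every extension of the matroid of Lemma 5.1 with dimension $d\le\exp(\sqrt R)$ has ratio at most $500/\sqrt k$.*

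**Corollary 5.4.**

1. *There is an absolute constant $c>0$ such that, for every $\alpha\in(0,1]$, there are arbitrarily large matroids on which every extension of ratio at least $\alpha$ has dimension greater than $\exp(n^{c\alpha^6})$.*
2. *There is a sequence of matroids with $r\to\infty$ on which extensions of polynomial dimension have ratio $O(\sqrt{\log\log r/\log r})$.*

## 6 Conclusion

Partition matroids have lossless DR-submodular extensions of polynomial dimension. General matroids do not have even constant-ratio ones, although they admit bandit algorithms with the same approximation factor. We also found the optimal order of the loss for products of simplexes and for rounding extensions.

Some questions remain. On arbitrary domains of polynomial dimension, our bounds $\Omega(r^{-1/2})$ and $O(\sqrt{\log\log r/\log r})$ do not match. The matroids of Lemma 5.1 are obtained at random, and we do not know a representable example. Finally, the distribution (2) is explicit, but we do not give a polynomial-time sampler for it.

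## References

- D. Abdolazimi, A. Karlin, N. Klein, S. Oveis Gharan. Matroid partition property and the secretary problem. arXiv:2111.12436, 2021.
- M.-F. Balcan, N. Harvey. Submodular functions: learnability, structure, and optimization. *SIAM J. Comput.*, 2018.
- G. Calinescu, C. Chekuri, M. Pál, J. Vondrák. Maximizing a monotone submodular function subject to a matroid constraint. *SIAM J. Comput.*, 2011.
- S. Dughmi, Y. Kalayci, N. Patel. Limitations of stochastic selection with pairwise independent priors. arXiv:2310.05240, 2023.
- H. Fu, P. Lu, Z. G. Tang, A. Turkieltaub, H. Wu, J. Wu, Q. Zhang. Oblivious online contention resolution schemes. arXiv:2111.10607, 2021.
- W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 1963.
- E. Hrushovski. A new strongly minimal set. *Ann. Pure Appl. Logic*, 1993.
- R. Impagliazzo, R. Jaiswal, V. Kabanets, A. Wigderson. Uniform direct product theorems: simplified, optimized, and derandomized. *SIAM J. Comput.*, 2010.
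- N. Korula, M. Pál. Algorithms for secretary problems on graphs and hypergraphs. *ICALP*, 2009.
- C. J. Quinn, V. Aggarwal. Approximation regret for combinatorial bandits via feasible linearizations. arXiv:2612.26992, 2026.
- T. Rothvoß. Some 0/1 polytopes need exponential size extended formulations. *Math. Program.*, 2013.
- J. Shearer. On a problem of Spencer. *Combinatorica*, 1985.
- Z. Wan, J. Zhang, W. Chen, X. Sun, Z. Zhang. Bandit multi-linear DR-submodular maximization and its applications on adversarial submodular bandits. *ICML*, 2023.
- Z. Wan, Z. Zhang. Bandit submodular maximization under matroid constraints: learning compressed exchange policy. arXiv:2608.24627, 2026.
- M. Zhang, L. Chen, H. Hassani, A. Karbasi. Online continuous submodular maximization: from full-information to bandit feedback. *NeurIPS*, 2019.

## A Technical Lemmas

The following facts are standard. Part (iii) is a form of the correlation gap.

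**Lemma A.1.** *Let $h$ be monotone DR-submodular on a domain $\mathcal K$, with $h(0)=0$.*

*(i) If $x,y\ge0$ and $x+y\in\mathcal K$, then $h(x+y)\le h(x)+h(y)$. For $x\in\mathcal K$ and $\lambda\in[0,1]$, we have $h(\lambda x)\ge\lambda h(x)$ and $\langle\nabla h(x),x\rangle\le h(x)$.*

*(ii) If $o,y\in\mathcal K/2$, then $h(y)\le h(o)+\langle\nabla h(o),y\rangle$.*

*(iii) For a random point $X\in\mathcal K$, we have $h(\mathbb EX/2)\ge\mathbb Eh(X)/4$.*

*(iv) If $y\in\mathcal K$ and $\theta\in[0,1]^d$ is random with $\mathbb E\theta_c\ge\lambda$ for every $c$, then $\mathbb Eh(\theta\circ y)\ge\lambda h(y)$.*

*Proof.* Since $\nabla h$ is antitone, $h$ is concave along nonnegative directions, and its increments in such directions decrease as the starting point grows. This gives (i).

For (ii), note that $o+y\in\mathcal K$. Hence $h(y)\le h(o+y)\le h(o)+\langle\nabla h(o),y\rangle$.

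For (iii), take $o=\mathbb EX/2$. Then $h(X)/2\le h(X/2)\le h(o)+\langle\nabla h(o),X/2\rangle$. By (i), the right side has expectation at most $2h(o)$.

For (iv), raise the coordinates from zero one at a time. The $c$-th increment on the way to $\theta\circ y$ is at least $\theta_c$ times the $c$-th increment on the way to $y$. Sum over $c$ and take expectations. ∎

**Lemma A.2.** *If $g\in\mathcal G$ and a random subset $S$ of $I$ contains each element of $I$ with probability at least $\lambda$, then $\mathbb Eg(S)\ge\lambda g(I)$.*

*Proof.* Order $I$, and let $\gamma_a\ge0$ be the marginal value of $a$ over its predecessors in $I$. Submodularity gives $g(S)\ge\sum_{a\in S}\gamma_a$, and $\sum_{a\in I}\gamma_a=g(I)$. ∎

## B Missing Proofs in Section 3

*Proof of Theorem 3.1.* For part 1, use one coordinate $x_A$ for each independent set $A$ of size $m$. Output $A$ with probability $x_A$, and $\emptyset$ with the remaining probability. Each $f_g$ is linear with nonnegative coefficients. Lemma A.2, applied to a random $m$-subset of an optimal basis, gives the ratio.

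For part 2, let the ratio be $\alpha$. Note that $r^8\le\kappa^{r-1}\le n\le2\kappa^{r-1}$. For each basis $B$, the function $g(S)=|S\cap B|$ gives a point $x^B$ with $\sum_{e\in B}p_e(x^B)\ge\alpha r$.

Draw a uniform basis $B$ and a uniform $e\in B$. By symmetry, $e$ is uniform in $E$. Put $z^e=\mathbb E[x^B\mid e]$ and $\bar x=\mathbb Ez^e$. By Lemma A.1(iii) and monotonicity, $\mathbb Ep_e(z^e)\ge\alpha/4$.

**Keeping the heavy coordinates.** For each coordinate $c$, let $H_c=\{e:z^e_c>\sqrt n\,\bar x_c\}$. Markov's inequality gives $|H_c|\le\sqrt n$. Define $y^e_c=z^e_c\,\mathbb I[e\in H_c]$.

Since $z^e-y^e\le\sqrt n\,\bar x$, Lemma A.1(i) gives $p_e(z^e-y^e)\le\sqrt n\,p_e(\bar x)$. By (1), $\mathbb Ep_e(\bar x)\le r/n$. Subadditivity now yields
$$\mathbb Ep_e(y^e)\ge\alpha/4-r/\sqrt n.\tag{3}$$

**Bounding their mass.** Generate $B$ one element at a time, each uniform outside the span of the previous ones. Every step has at least $n/2$ choices. Therefore
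$$\Pr(|B\cap H_c|\ge i)\le(2r/\sqrt n)^i\le n^{-i/4}.$$
A union bound over the coordinates gives
$$\mathbb E\max_c|B\cap H_c|\le\sum_{i\ge1}\min\{1,n^{m-i/4}\}\le5m.$$
Let $\|y\|_j$ denote the sum of the coordinates of $y$ in the $j$-th simplex. Since $\|x^B\|_j\le1$,
$$\mathbb E\|y^e\|_j=\mathbb E\sum_{c\text{ in simplex }j}x^B_c\,\frac{|B\cap H_c|}{r}\le\frac{5m}r.\tag{4}$$

**Requesting a line.** Let $L=\lceil r/m\rceil\le\kappa$. Choose a uniform projective line, and then a uniform sequence of distinct elements $e_1,\dots,e_L$ on it. On the $j$-th simplex, set
$$\theta_j=1\Big/\max\Big\{1,\sum_i\|y^{e_i}\|_j\Big\}.$$
Then $x=\theta\circ\sum_iy^{e_i}$ lies in $\mathcal K$.

Given $e_i$, each other chosen element is uniform in $E-e_i$. Using $\|y^{e_i}\|_j\le1$, Jensen's inequality and (4), we get
$$\mathbb E[\theta_j\mid e_i]\ge\Big(1+(L-1)\frac n{n-1}\cdot\frac{5m}r\Big)^{-1}\ge\frac17.$$
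A line has rank two, and $x\ge\theta\circ y^{e_i}$. So (1), Lemma A.1(iv) and (3) give
$$2\ge\sum_i\mathbb Ep_{e_i}(x)\ge\frac L7\Big(\frac\alpha4-\frac r{\sqrt n}\Big).$$
Hence $\alpha\le56m/r+4/r^3\le57m/r$. ∎

## C Missing Proofs in Section 4

*Proof of Lemma 4.1.* Möbius inversion gives $\sum_{S\supseteq A}\mu_x(S)=\pi_x(A)$, and these identities determine $\mu_x$. In particular, the total mass is $1$.

Suppose $\mu_x\ge0$. Independent thinning by $\theta$ turns the inclusion probabilities $\pi_x$ into $\pi_{\theta\circ x}$, so the thinned distribution is $\mu_{\theta\circ x}$. It therefore suffices to prove $\mu_x\ge0$ when $x(E)=r$.

Fix an independent set $S$ with $|S|\le\ell$, since $\mu_x$ vanishes on all other sets. Put $b=\ell-|S|$, and draw $\xi_1,\dots,\xi_b$ independently from the distribution $x/r$. Let $M'$ be the random matroid on $[b]$ with rank function
$$U\mapsto \mathrm{rk}(S\cup\{\xi_i:i\in U\})-|S|.$$
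A set of size $j$ has $(b)_j$ injections into $[b]$, and $(\ell)_{|S|+j}=(\ell)_{|S|}(b)_j$. Hence (2) becomes
$$\mu_x(S)=\pi_x(S)\;\mathbb E\sum_{U\text{ independent in }M'}(-1/3)^{|U|}.$$

For $J\subseteq[b]$, let $\chi(J)$ be the sum of $(-1)^{|U|}$ over the subsets $U\subseteq J$ that are independent in $M'$. Substituting $3^{-|U|}=\sum_{J\supseteq U}(1/3)^{|J|}(2/3)^{b-|J|}$ gives
$$\mu_x(S)=\pi_x(S)\,(2/3)^b\Big(1+\sum_{J\ne\emptyset}2^{-|J|}\,\mathbb E\chi(J)\Big).\tag{5}$$

Call $J$ *cyclic* if the restriction $M'|J$ has no coloop. The empty set is cyclic. If $J$ is not cyclic, adding or removing a coloop pairs off the terms of $\chi(J)$, so $\chi(J)=0$. Every nonempty $J$ satisfies $|\chi(J)|\le2^{|J|-1}$. By (5), it remains to prove
$$\sum_{J\neq\emptyset}\Pr(J\text{ is cyclic})\le2.\tag{6}$$

Let $\mathcal E_J$ be the event that $J$ is exactly the set of non-coloops of $M'$. These events are disjoint. Condition on values of $(\xi_i)_{i\in J}$ that make $J$ cyclic, and reveal the other draws one at a time. If none lies in the span of $S$ and the draws already revealed, then all of them are coloops and $\mathcal E_J$ occurs.

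A flat of rank at most $j$ has probability at most $j/r$ under $x/r$. So the conditional probability of failure is at most
$$\sum_{j=0}^{\ell-1}\frac jr\le\frac{\ell(\ell-1)}{2((\ell-1)^2+1)}\le\frac23.$$
The last inequality is equivalent to $\ell^2-5\ell+8\ge0$. Thus $\Pr(J\text{ is cyclic})\le3\Pr(\mathcal E_J)$. The sum over all $J$ is at most $3$, and $J=\emptyset$ contributes $1$. This proves (6). ∎

*Proof of Theorem 4.2.* By (2) and Lemma 4.1, $\mu_x$ is a distribution over independent subsets of the support of $x$. Each $f_g$ is a multi-linear polynomial with $f_g(0)=0$.

Let $y\in P(M)$ have positive coordinates. By the thinning property, $\theta\mapsto f_g(\theta\circ y)$ is the average, over $S\sim\mu_y$, of the multi-linear extensions of the functions $A\mapsto g(A\cap S)$. Hence $f_g$ has nonnegative first and nonpositive second partial derivatives at $y$. Such points are dense in $P(M)$, so $f_g$ is monotone DR-submodular.

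Finally, $p_a(x)=\pi_x(\{a\})=\ell x_a/(3r)\ge x_a/(3\sqrt r)$. Lemma A.2, applied at $x=\mathbf 1_I$, gives the ratio. ∎

*Proof of Lemma 4.3.* Draw distinct vertices $u,v,w$ uniformly, and put
$$a=uw,\quad b=vw,\quad x=\frac{x^u+x^v}2,\quad y=\frac{x^w}2,\quad\delta=(x-y)^+,\quad\tau=\frac{t+1}{s-2}.$$

**The pair at $y$.** Let $D$ be the degree of $w$ in the graph formed by a sample of $\mathrm{EXT}(y)$. Then $\mathbb ED=(s-1)\beta$, and Jensen's inequality gives
$$\mathbb Eq_{ab}(y)=\frac{\mathbb E[D(D-1)]}{(s-1)(s-2)}\ge\frac{\mathbb ED^2-\mathbb ED}{(s-1)^2}\ge\beta^2-\tau.\tag{7}$$

**The pair at $x$.** The point $x$ does not depend on $w$. Since $K_{2,j}$ has nullity $j-1$, the vertices $u$ and $v$ have at most $t+1$ common neighbors in any independent set. Hence
$$\mathbb Eq_{ab}(x)\le\tau.\tag{8}$$

**Comparing the two points.** Since $x=(x\wedge y)+\delta$ and $h_{ab}\le p_a+p_b$, subadditivity and monotonicity give
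$$h_{ab}(x)-h_{ab}(y)\le p_a(\delta)+p_b(\delta).$$
Also $\delta\le(x^u-x^w)^+/2+x^v/2\le x$, so
$$\mathbb Ep_a(\delta)\le\varepsilon+\mathbb Ep_a(x^v/2).$$
Given $v$, the edge $a$ is uniform in $K_s-v$, where an independent set has at most $s-2+t$ edges. The last term is therefore at most $(s-2+t)/\binom{s-1}2\le2\tau$. The same bounds hold for $b$, and so
$$\mathbb E[h_{ab}(x)-h_{ab}(y)]\le2\varepsilon+4\tau.$$

By monotonicity and symmetry, $\mathbb Ep_a(x)\ge\mathbb Ep_{uw}(x^u/2)=\beta=\mathbb Ep_a(y)$, and likewise for $b$. From $q_{ab}=p_a+p_b-h_{ab}$ we conclude that
$$\mathbb Eq_{ab}(y)\le\mathbb Eq_{ab}(x)+2\varepsilon+4\tau.$$
Together with (7) and (8), this gives $\beta^2\le2\varepsilon+6\tau$. ∎

*Proof of Theorem 4.4.* Let the ratio be $\alpha$. In a rounding extension, $p_a(x)=0$ whenever $x_a=0$. Subadditivity and monotonicity then give $p_a(x)=p_a(x_a\mathbf 1_a)$ for all $x$. Applying the ratio to $g(S)=\mathbb I[a\in S]$ shows that $p_a(\mathbf 1_a)\ge\alpha$.

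Let $x^v$ be the indicator vector of the star of $v$. Then $\beta\ge\alpha/2$ by Lemma A.1(i). Also $\varepsilon=0$, because $x^u$ and $x^w$ agree on the edge $uw$. Lemma 4.3 with $s=r+1$ and $t=0$ gives $\alpha^2\le24/(r-1)$. ∎

## D Missing Proofs in Section 5

Throughout this appendix, $r\ge R\ge s^{10}$ and $s\ge4$.

### D.1 Proof of Lemma 5.1

**Choosing the blocks.** Sample each $s$-subset of $[N]$ independently with probability $1/(2sN)$. Call a set $V$ with $|V|\le R$ *good* if, for all $1\le J\le2r$, any $J$ sampled sets other than $V$ cover more than $J/2$ vertices outside $V$.

If $V$ is not good, then for some $J$ there are a set $U$ of $\lfloor J/2\rfloor$ vertices and $J$ sampled subsets of $U\cup V$. Since $|U\cup V|\le2r$,
$$\Pr(V\text{ is not good})\le\sum_{J\ge1}N^{J/2}(2r)^{sJ}N^{-J}=\sum_{J\ge1}(2r)^{-sJ}\le r^{-2}.$$

A *block* is a sampled set that is good and shares $s-1$ vertices with no other sampled set. Two blocks thus share at most $k$ vertices. Whether a set is good does not depend on whether it is itself sampled. So a sampled set is a block with probability at least $1-r^{-2}-1/2\ge1/3$.

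Let $\lambda_1$ be the fraction of $(k+1)$-sets that lie in a block, and let $\lambda_2$ be the fraction of $R$-sets that are not good. Each $(k+1)$-set has $N-s+1$ supersets of size $s$ and lies in at most one block. Hence
$$\mathbb E[\lambda_1-r\lambda_2]\ge\frac{N-s+1}{6sN}-\frac1r\ge\frac1{8s}.$$
Fix an outcome with $\lambda_1-r\lambda_2\ge1/(8s)$. Then property 1 holds, and $\lambda_2\le1/r$.

**Claim D.1.** *Let $V$ be empty or a good $R$-set. Let $\mathcal W$ be a nonempty family of at most $2r$ blocks. For $Z\in\mathcal W$, let $G_Z$ be the graph on $Z$ formed by those elements of $B(Z)$ that are subsets of $V$ or of another member of $\mathcal W$. Then some $G_Z$ has nullity at most $600$.*

*Proof.* Suppose not. Call two members of $\mathcal W\cup\{V\}$ adjacent if they share at least $k$ vertices. Restrict $\mathcal W$ to one connected component containing a block. This does not change its graphs $G_Z$. If the component contains $V$, call $V$ the *root*. Otherwise replace $V$ by $\emptyset$, which again changes no $G_Z$, and take any block of the component as the root. In both cases the root is good.

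Every $Z\in\mathcal W$ has a vertex outside $V$. For nonempty $V$, this is goodness with $J=1$. Let $u$ be any such vertex. The edges of $G_Z$ at $u$ form a forest, so more than $600$ edges avoid $u$. As $k$-sets, these edges contain $u$. They are therefore not subsets of $V$, and must lie in other blocks. Those blocks are distinct, because two blocks share at most $k$ vertices. Thus:

> Every vertex of $Z\setminus V$ lies in more than $600$ blocks of $\mathcal W$ adjacent to $Z$.

Mark each block of $\mathcal W$ red with probability $0.01$ and blue with probability $0.01$, all independently. Say that $Z$ is *covered* if it has a red neighbor and every vertex of $Z\setminus V$ lies in a marked block.

The probability that $Z$ has no red neighbor is at most $\exp(-6)$. A red neighbor misses only two vertices of $Z$. Each of these that is outside $V$ lies in no blue block with probability at most $\exp(-6)$. So $Z$ is uncovered with probability at most $3\exp(-6)<0.01$.

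For some outcome, the family $\mathcal D$ of marked or uncovered blocks therefore has size at most $0.03|\mathcal W|$. Every block of $\mathcal W$ belongs to $\mathcal D$ or is adjacent to a member of it. Every vertex of $\bigcup\mathcal W\setminus V$ lies in a member of $\mathcal D$.

Now grow a connected family $\mathcal C$ from the root until it contains $\mathcal D$. While $\mathcal D\not\subseteq\mathcal C$, some member of $\mathcal D\setminus\mathcal C$ is within distance three of $\mathcal C$. Indeed, otherwise there is a block at distance exactly two from $\mathcal C$. That block or one of its neighbors is a member of $\mathcal D$ at distance between one and three, which is a contradiction. Add a path of at most three blocks that reaches a new member of $\mathcal D$.

In total we add at most $3|\mathcal D|$ blocks. Each is adjacent to an earlier member of $\mathcal C$, so it brings at most two new vertices. Hence $\mathcal W$ covers at most $0.18|\mathcal W|$ vertices outside the root. Since $|\mathcal W|>600$, this is at most $(|\mathcal W|-1)/2$, which contradicts the goodness of the root. ∎

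**Defining the rank.** Let $\nu_Z(Y)$ be the nullity of the graph $Y\cap B(Z)$. For $Y\subseteq E$ and a family $\mathcal W$ of blocks, put
$$\phi(Y,\mathcal W)=|Y|+\sum_{Z\in\mathcal W}\big(601-\nu_Z(Y)\big).$$
We have
$$\phi(Y\cup Y',\mathcal W\cup\mathcal W')+\phi(Y\cap Y',\mathcal W\cap\mathcal W')\le\phi(Y,\mathcal W)+\phi(Y',\mathcal W').\tag{9}$$
To check this, use supermodularity of $\nu_Z$ for blocks in both families, and monotonicity for blocks in exactly one.

If $V$ is empty or a good $R$-set, and $|\mathcal W|\le2r$, then
$$\phi(Y,\mathcal W)\ge|Y\cap B(V)|+|\mathcal W|.\tag{10}$$
We prove (10) by induction on $|\mathcal W|$, the empty case being clear. Take $Z$ from Claim D.1, and let $A$ be the set of elements of $Y\cap B(Z)$ that are not edges of $G_Z$. Then $\nu_Z(Y)\le600+|A|$. The set $A$ is disjoint from $B(V)$, and from $B(Z')$ for every other $Z'\in\mathcal W$. So
$$\phi(Y,\mathcal W)\ge\phi(Y\setminus A,\mathcal W-Z)+1,$$
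and the induction hypothesis gives (10).

Define
$$\rho(X)=\min\Big\{r,\ \min\{\phi(Y,\mathcal W):Y\supseteq X,\ |\mathcal W|\le2r\}\Big\}.$$
This function is integer-valued and monotone. It satisfies $0\le\rho(X)\le|X|$, by (10) and the choice $(Y,\mathcal W)=(X,\emptyset)$.

To check submodularity, take sets $X$ and $X'$. If one of them has value $r$, the inequality follows from monotonicity. Otherwise, by (10), both minimizing families have fewer than $r$ blocks. Their union and intersection are then admissible, and (9) gives the inequality. So $\rho$ is the rank function of a matroid.

If $X$ is independent, then $|X|=\rho(X)\le\phi(X,\{Z\})$. This gives $\nu_Z(X)\le601$, which is property 2. If $V$ is a good $R$-set, then (10) gives $\rho(B(V))=r=|B(V)|$. Since $\lambda_2\le1/r$, the matroid has rank $r$ and property 3 holds. ∎

### D.2 Proof of Lemma 5.2

For a vertex $v\notin e$, let $\sigma(v)$ be the sign of $\mathbb E[\psi(V)\mid F=e+v]-\mathbb E\psi(V)$. Let $\bar\sigma$ be the average of $\sigma$ over $[N]\setminus e$, and let $\sigma_V$ be its average over $V\setminus e$. The quantity to be bounded equals $\mathbb E[\psi(V)(\sigma_V-\bar\sigma)]$.

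Split according to whether $\sigma_V-\bar\sigma\le s^{-2}$. By Hoeffding's inequality, the expectation is at most
$$s^{-2}\,\mathbb E\psi(V)+2\exp\Big(-\frac{R-k}{2s^4}\Big).$$
Since $R-k\ge3R/4$ and $\sqrt R\ge s^5\ge4s^4$, we have $(R-k)/(2s^4)\ge\frac32\sqrt R$. Finally, $2\exp(-\sqrt R/2)\le s^{-2}$. ∎

### D.3 Proof of Theorem 5.3 and Corollary 5.4

*Proof of Theorem 5.3.* Let the ratio be $\alpha$. Rescale each coordinate so that its maximum over $\mathcal K$ is $1$. Then $\mathcal K\subseteq[0,1]^d$. By down-closedness and convexity, $\mathcal K$ contains the unit vectors and the point $\mathbf 1/d$.

Let $\mathsf P$ be the uniform distribution on chains $e\subset F\subset V$ of sizes $k$, $k+1$ and $R$. Let $\mathsf Q$ be $\mathsf P$ conditioned on $F$ lying in a block. By Lemma 5.1, every nonnegative random variable $X$ satisfies
$$\mathbb E_{\mathsf Q}X\le8s\,\mathbb E_{\mathsf P}X.\tag{11}$$
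Under both distributions, given $(e,F)$, the set $V$ is a uniform $R$-set containing $F$.

**Points for the stars.** Suppose that $B(V)$ is a basis and $V$ has positive probability under $\mathsf Q$. The function $g(S)=\mathsf Q(e\in S\mid V)$ is additive, and $g(B(V))=1$. So there is a point $x^V\in\mathcal K$ with
$$\mathbb E_{\mathsf Q}[p_e(x^V)\mid V]\ge\alpha.$$
For all other $V$, set $x^V=0$. By (11), these other sets have $\mathsf Q$-probability at most $8s/r\le1/2$. Thus $\mathbb E_{\mathsf Q}\,p_e(x^V)\ge\alpha/2$.

Define the following points of $\mathcal K$:
$$y^F=\mathbb E_{\mathsf P}[x^V\mid F],\qquad z^e=\mathbb E_{\mathsf P}[x^V\mid e],\qquad\bar x=\mathbb E_{\mathsf P}\,x^V.$$
Lemma A.1(iii), applied conditionally on $(e,F)$, gives
$$\mathbb E_{\mathsf Q}\,p_e(y^F/2)\ge\alpha/8.\tag{12}$$

**An element barely sees its star.** Let $o=(\bar x+\mathbf 1/d)/4$, which lies in $\mathcal K/2$. Put
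$$\mathrm{err}(e,F)=p_e(o)+\big\langle\nabla p_e(o),\,|y^F-z^e|\big\rangle\ge0.$$
A fixed $e$ lies in a uniform $R$-set with probability $r/n$, so $z^e\le(n/r)\bar x$. Apply Lemma 5.2 to each coordinate of $x^V$, and use $\exp(-\sqrt R)\le1/d$. This gives, coordinatewise,
$$\mathbb E_{\mathsf P}\big[\,|y^F-z^e|\ \big|\ e\,\big]\le s^{-2}(z^e+\mathbf 1/d)\le\frac{4n}{s^2r}\,o.$$

The vector $\nabla p_e(o)$ is nonnegative and does not depend on $F$. By Lemma A.1(i), $\langle\nabla p_e(o),o\rangle\le p_e(o)$. By (1), $\mathbb E_{\mathsf P}\,p_e(o)\le r/n$. Since $r/n\le r/N\le s^{-2}$,
$$\mathbb E_{\mathsf P}\,\mathrm{err}\le\Big(1+\frac{4n}{s^2r}\Big)\frac rn\le\frac5{s^2}.$$
By (11),
$$\mathbb E_{\mathsf Q}\,\mathrm{err}\le40/s.\tag{13}$$

**Applying the obstruction.** For each block $Z$, apply Lemma 4.3 to the complete graph $B(Z)$, with $t=601$ and $x^v=y^{Z-v}$. Call the resulting parameters $\beta_Z$ and $\varepsilon_Z$.

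Draw a uniform block $Z$ and uniform distinct vertices $u,w\in Z$, and put $e=Z\setminus\{u,w\}$. A $(k+1)$-set lies in at most one block. So each of $(e,Z-u)$ and $(e,Z-w)$ has the law of $(e,F)$ under $\mathsf Q$. By (12), $\mathbb E\beta_Z\ge\alpha/8$.

Since $(x^u-x^w)^+\le|x^u-z^e|+|x^w-z^e|$, Lemma A.1(ii) gives
$$p_e\big((x^u-x^w)^+/2\big)\le\tfrac12\big(\mathrm{err}(e,Z-u)+\mathrm{err}(e,Z-w)\big).$$
By (13), $\mathbb E\varepsilon_Z\le40/s$. Averaging Lemma 4.3 over $Z$, we obtain
$$\frac{\alpha^2}{64}\le\mathbb E\beta_Z^2\le\frac{80}s+\frac{6\cdot602}k\le\frac{3692}k.$$
Hence $\alpha\le500/\sqrt k$. ∎

*Proof of Corollary 5.4.* The ground set satisfies
$$n\le N^k\le(2R^k)^{4k(k+2)}\le R^{12k^3}.$$

For part 1, take $k=\lfloor(500/\alpha)^2\rfloor+1$ and let $R$ grow. By Theorem 5.3, ratio at least $\alpha$ requires
$$d>\exp(\sqrt R)\ge\exp\big(n^{1/(24k^3)}\big),$$
and $k^3=O(\alpha^{-6})$.

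For part 2, take $R=(k+2)^{10}$ and let $k$ grow. Then $\log n=O(k^3\log k)$ while $\sqrt R\ge k^5$, so every fixed polynomial in $n$ is eventually below $\exp(\sqrt R)$. Also $\log r=\Theta(k\log k)$. The bound $500/\sqrt k$ is therefore $O(\sqrt{\log\log r/\log r})$. ∎
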